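\documentclass[11pt,letterpaper]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[margin=0.9in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[colorlinks,citecolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\vx}{\bm{x}}
\newcommand{\vy}{\bm{y}}
\newcommand{\vz}{\bm{z}}
\newcommand{\vu}{\bm{u}}
\newcommand{\vv}{\bm{v}}
\newcommand{\vtheta}{\bm{\theta}}
\newcommand{\mI}{\bm{I}}
\newcommand{\mM}{\bm{M}}
\newcommand{\mH}{\bm{H}}
\newcommand{\mP}{\bm{P}}
\newcommand{\mPi}{\bm{\Pi}}
\newcommand{\gA}{\mathcal{A}}
\newcommand{\gS}{\mathcal{S}}
\newcommand{\gN}{\mathcal{N}}
\newcommand{\enc}{\mathcal{E}}
\newcommand{\dec}{\mathcal{D}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\0}{\mathbf{0}}

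\title{Proving Exact Recovery with Latent Diffusion Models\\ via a Single Identity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Rout et al.\ that Posterior Sampling with Latent Diffusion (PSLD) recovers the true image in a linear model, whatever the measurement step size. The proof consists of one identity for the gluing objective. It uses no derivative, no formula for the trained denoiser and no analysis of the diffusion update. As in the original proof, the gluing objective is minimized exactly. The same identity shows that the theorem becomes false if this minimization is replaced by one gradient step, and that gradient descent run to convergence samples the posterior even when the measurements do not determine the image.
\end{abstract}

\section{Introduction}
\label{sec-intro}
We revisit the recovery guarantee for solving a linear inverse problem $\vy=\gA\vx^*$ with a pre-trained latent diffusion model. Many diffusion-based solvers use the measurements in one of two ways. Some paste the observations into the current estimate~\cite{ks,repaint,ddnm}. Others, such as DPS~\cite{dps}, follow the gradient of the measurement error.

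The PSLD algorithm of Rout, Raoof, Daras, Caramanis, Dimakis and Shakkottai~\cite{psld} combines the two for latent models~\cite{ldm}. After a DPS update, it looks for a latent that is unchanged by decoding, pasting in the observations, and encoding again. The squared change is called the \emph{gluing objective}. Their main theorem \cite[Theorem~3.8]{psld} says that when images lie in a subspace on which $\gA$ is injective, PSLD returns the true image for all positive measurement step sizes.\footnote{References to statements and appendices of \cite{psld} follow the arXiv version of July 2023.}

The subspace model was used earlier in~\cite{repaintplus} to prove linear convergence of a pixel-space inpainting method. Later analyses treat other algorithms and data models~\cite{lt,jiao,analog}. We know of no proof of the PSLD theorem other than the original one. That proof has three stages. It solves a regression problem to find the trained denoiser. It substitutes the solution into the measurement update. Finally, it differentiates the gluing objective and solves for a stationary point.

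None of these stages is needed. Write $\gS$ for the decoder, $\gS^T$ for the encoder, and $\vx^*=\gS\vz^*$. Decoding, pasting and encoding act on a latent by
\[
\vz\ \longmapsto\ \gS\vz\ \longmapsto\ \gS\vz-\gA^T\gA\gS(\vz-\vz^*)\ \longmapsto\ \vz-(\gA\gS)^T(\gA\gS)(\vz-\vz^*).
\]
The matrix $(\gA\gS)^T(\gA\gS)$ is invertible by assumption, so $\vz^*$ is the only latent left unchanged. This is the whole argument.

The ingredients are elementary and have precedents. The vector $(\gA\gS)^T(\gA\gS)(\vz-\vz^*)$ already occurs as a factor at the end of the gradient calculation in \cite[Appendix~A.5]{psld}. Pasting is a step of Landweber's iteration~\cite{landweber}, and Leong and Traonmilin~\cite{lt} use the same rewriting to study the pixel-space algorithm of~\cite{ks}. Our observation is that this rewriting proves the theorem by itself.

\medskip
\noindent\textbf{Contributions:}
\begin{itemize}
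\setlength\itemsep{0em}
\item[(i)] We prove the PSLD recovery theorem from one identity, for every denoiser and every step size (\textbf{Theorem~\ref{thm:main}}).
\item[(ii)] We determine when a single gradient step gives exact recovery. This shows that the exact minimization in (i) cannot be replaced by one step, and it reproves the other two recovery theorems of~\cite{psld} without a singular value decomposition (\textbf{Theorem~\ref{thm:one}}).
\item[(iii)] We show that gradient descent on the gluing objective converges to an exact posterior sample, with no injectivity assumption (\textbf{Theorem~\ref{thm:many}}).
\end{itemize}
Items (ii) and (iii) are complements and play no part in the proof of (i).

\section{Background and Method}
\label{sec-prelim}
\textbf{Notation:} The true image and its latent are $\vx^*\in\R^d$ and $\vz^*\in\R^k$, and their reconstructions are $\hat\vx$ and $\hat\vz$. These are $\overrightarrow{\vx_0},\overrightarrow{\vz_0}$ and $\overleftarrow{\vx_0},\overleftarrow{\vz_0}$ in~\cite{psld}. The encoder is $\enc:\R^d\to\R^k$ and the decoder is $\dec:\R^k\to\R^d$. Norms are Euclidean for vectors and spectral for matrices.

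In a two-step diffusion with variance $\beta\in(0,1)$, a clean sample $\vv_0$ is corrupted to $\vv_1=\sqrt{1-\beta}\,\vv_0+\sqrt\beta\,\bm\epsilon$, where $\bm\epsilon$ is an independent standard Gaussian. With only two states, the training target is $\vv_0$ itself. The trained linear denoiser is therefore
\begin{equation}
\label{eq:train}
\vtheta^*=\arg\min_{\vtheta}\E\|\vv_0-\vtheta\vv_1\|^2 .
\end{equation}
The samplers in~\cite{psld,repaintplus} use the \emph{normalized} denoiser $\vtheta^*/\sqrt{1-\beta}$.

\subsection{Method}
\label{sec-method}
The gluing objective of~\cite{psld} is
\begin{equation}
\label{eq:glue}
G(\vz)=\bigl\|\vz-\enc\bigl(\gA^T\vy+(\mI_d-\gA^T\gA)\dec(\vz)\bigr)\bigr\|^2 .
\end{equation}
Given a denoiser $\vtheta$, two-step PSLD draws $\vz_1\sim\gN(\0,\mI_k)$ independently of $\vx^*$ and computes
\begin{align}
\label{eq:meas}
\vz'&=\vtheta\vz_1-\mH\,\nabla_{\vz_1}\|\gA\dec(\vtheta\vz_1)-\vy\|^2,\\
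\label{eq:min}
\hat\vz&=\arg\min_{\vz\in\R^k}G(\vz),\qquad \hat\vx=\dec(\hat\vz),
\end{align}
with $\vz'$ as the starting point of the minimization. The step size $\mH$ is a $k\times k$ matrix, which covers both a scalar step and one step per coordinate in any basis.

Equations \eqref{eq:meas}--\eqref{eq:min} are the formalization of PSLD for which the theorem is restated and proved in \cite[Appendix~A.5]{psld}.\footnote{The display there has $\gA^T\gA\overrightarrow{\vz_0}$ in place of $\gA^T\vy=\gA^T\gA\overrightarrow{\vx_0}$. This is a misprint, and the proof that follows it uses the latter.} The pseudocode and main text of~\cite{psld} approximate \eqref{eq:min} by one gradient step. We treat that version in Section~\ref{subsec:grad}.

\section{Theoretical Results}
\label{sec-theory}
We fix the model, state the recovery theorem, and then turn to gradient steps. The proofs are collected in Appendix~\ref{sec-proofs}.

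\subsection{Problem Setup}
\label{sec:setup}
We work in the model of~\cite{psld}. The image is $\vx^*=\gS\vz^*$, where $\gS\in\R^{d\times k}$ and $\vz^*\sim\gN(\0,\mI_k)$. The measurements $\vy=\gA\vx^*$ are noiseless, as in the formal statements of \cite[Appendix~A]{psld}. We allow $\gA$ to be any real matrix with $d$ columns.

\begin{assumption}
\label{assm:ortho}
$\gS^T\gS=\mI_k$.
\end{assumption}
\begin{assumption}
\label{assm:inv}
The matrix $\mM:=(\gA\gS)^T(\gA\gS)$ is positive definite.
\end{assumption}

The autoencoder, also as in~\cite{psld}, is $\enc(\vx)=\gS^T\vx$ and $\dec(\vz)=\gS\vz$. It is optimal for their training loss, because both nonnegative terms of that loss vanish: the reconstruction $\gS\gS^T\vx^*=\vx^*$ is exact, and the code $\gS^T\vx^*=\vz^*$ is standard Gaussian.

\subsection{Posterior Sampling using Exact Gluing}
\label{subsec:main}

\begin{theorem}[Exact Recovery using PSLD, {\cite[Theorem~3.8]{psld}}]
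\label{thm:main}
Under \textbf{Assumptions~\ref{assm:ortho}} and \textbf{\ref{assm:inv}}, for every denoiser $\vtheta$ and every step size $\mH$, the minimizer in \eqref{eq:min} is unique and PSLD returns $\hat\vx=\vx^*$. The posterior $p(\vx^*|\vy)$ is the point mass at $\hat\vx$, so the output is an exact posterior sample.
\end{theorem}

The statement in~\cite{psld} is the case of the trained denoiser, for any $\beta\in(0,1)$, with positive step sizes. The theorem follows from the identity
\begin{equation}
\label{eq:key}
\boxed{\,G(\vz)=\|\mM(\vz-\vz^*)\|^2\,}
\end{equation}
which needs only \textbf{Assumption~\ref{assm:ortho}}.

The identity also explains two features of the result. \textbf{Freedom in the step size:} $G$ has a single minimizer, so \eqref{eq:min} discards whatever \eqref{eq:meas} produced. \textbf{Role of the prior:} only the subspace stored in the autoencoder matters. The theorem holds for any distribution of $\vz^*$, and for an untrained denoiser.

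\subsection{Posterior Sampling using Gradient Steps}
\label{subsec:grad}
Once the minimization is inexact, or its solution is not unique, the output depends on the denoiser. We recall the trained one.

\begin{proposition}[Trained Denoiser, \cite{repaintplus,psld}]
\label{prop:den}
If $\E[\vv_0\vv_0^T]$ is an orthogonal projection $\mP$, then the unique solution of \eqref{eq:train} is $\vtheta^*=\sqrt{1-\beta}\,\mP$.
\end{proposition}

The normalized denoiser is thus $\gS\gS^T$ in pixel space and $\mI_k$ in latent space. We use these for the rest of the section.

\begin{theorem}[Exact Recovery using One Gradient Step]
\label{thm:one}
Under \textbf{Assumptions~\ref{assm:ortho}} and \textbf{\ref{assm:inv}}, the following hold.
\begin{itemize}
\item[(a)] With $\bm\zeta=\frac12\gS\mM^{-1}\gS^T$, the DPS update $\hat\vx=\gS\gS^T\vx_1-\bm\zeta\,\nabla_{\vx_1}\|\gA\gS\gS^T\vx_1-\vy\|^2$ returns $\vx^*$ from every $\vx_1\in\R^d$.
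\item[(b)] Replace the minimization in \eqref{eq:min} by $\hat\vz=\vz'-\gamma\nabla G(\vz_1)$, where $\gamma\ge0$. Then $\hat\vx=\vx^*$ with probability one if $2\mH\mM+2\gamma\mM^2=\mI_k$, and with probability zero otherwise.
\end{itemize}
\end{theorem}

Part (a) is \cite[Theorem~3.4]{psld}. Part (b) with $\gamma=0$ is \cite[Theorem~3.7]{psld}. That theorem concerns GML-DPS, in which $G$ is replaced by $\|\vz-\enc(\dec(\vz))\|^2$, a function that vanishes identically here. The step sizes $1/(2\sigma_j)$ of those theorems are the eigenvalues of $\frac12\mM^{-1}$.

Part (b) with $\gamma=1$ and $\mH=\eta\mI_k$ is the update displayed after Theorem~3.8 in~\cite{psld}. For this update, recovery with arbitrary $\eta$ is false. Take $\gS=\frac1{\sqrt2}(1,1)^T$ and $\gA=(1,0)$, so that one of two equal pixels is observed. Then $\mM=\frac12$, and recovery fails almost surely for every $\eta\neq\frac12$. The theorem of~\cite{psld} must therefore be read as its appendix formalizes it. Repeating the gradient step restores the conclusion in the limit.

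\begin{theorem}[Posterior Sampling using Repeated Gradient Steps]
\label{thm:many}
Under \textbf{Assumption~\ref{assm:ortho}} alone, let $\mPi$ be the orthogonal projection onto the range of $\mM$. Let $\mH$ commute with $\mM$, and let $\gamma>0$ satisfy $\gamma\|\mM\|^2<1$. Then gradient descent on $G$ with step $\gamma$, started at $\vz'$, converges geometrically to
\[
\hat\vz=\mPi\vz^*+(\mI_k-\mPi)\vz_1 ,
\]
and the conditional law of $\dec(\hat\vz)$ given $\vy$ is the posterior $p(\vx^*|\vy)$.
\end{theorem}

\textbf{Assumption~\ref{assm:inv}} is the case $\mPi=\mI_k$. Otherwise the diffusion model supplies the directions that the measurements miss. The formula for $\hat\vz$ is an instance of Matheron's rule for conditioning a Gaussian (see~\cite{wilson}), and is a latent analogue of the range--null space decomposition in~\cite{ddnm}.

\section{Conclusion}
\label{sec-conc}
In the linear model, the gluing objective of PSLD is the squared norm of an invertible matrix applied to the latent error. Exact recovery follows at once, and does not depend on the denoiser or the measurement step. The same formula describes what gradient steps on the objective achieve.

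\medskip
\noindent\textbf{Limitations.} The original proof is already elementary, and our simplification consists of removing steps from it. Like the original, our proof needs noiseless measurements and the linear autoencoder $(\gS^T,\gS)$. It gives no guarantee for nonlinear models such as Stable Diffusion.

\appendix
\section{Technical Proofs}
\label{sec-proofs}
Appendix~\ref{prf-main} is the complete proof of the main theorem. The remaining subsections prove the complements in Section~\ref{subsec:grad}.

\subsection{Proof of Theorem~\ref{thm:main}}
\label{prf-main}
\begin{proof}
Since $\vy=\gA\gS\vz^*$ and $\gS^T\gS=\mI_k$,
\[
\vz-\gS^T\bigl(\gA^T\vy+(\mI_d-\gA^T\gA)\gS\vz\bigr)=(\gA\gS)^T(\gA\gS\vz-\vy)=\mM(\vz-\vz^*),
\]
which gives \eqref{eq:key}. As $\mM$ is invertible, $G$ is zero at $\vz^*$ and positive elsewhere. Hence $\hat\vz=\vz^*$ and $\hat\vx=\gS\vz^*=\vx^*$. Finally, $\vx^*=\gS\mM^{-1}(\gA\gS)^T\vy$ is a function of $\vy$, so its posterior is the point mass at this value.
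\end{proof}

\subsection{Proof of Proposition~\ref{prop:den}}
\begin{proof}
The normal equation $\vtheta\,\E[\vv_1\vv_1^T]=\E[\vv_0\vv_1^T]$ of the least-squares problem \eqref{eq:train} reads
\[
\vtheta\bigl((1-\beta)\mP+\beta\mI\bigr)=\sqrt{1-\beta}\,\mP .
\]
The matrix in parentheses is positive definite, so there is exactly one solution. Since $\mP^2=\mP$, it is $\sqrt{1-\beta}\,\mP$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:one}}
\begin{proof}
From $\vy=\gA\gS\vz^*$ and \eqref{eq:key}, using only \textbf{Assumption~\ref{assm:ortho}},
\begin{equation}
\label{eq:grads}
\nabla_{\vz}\|\gA\gS\vz-\vy\|^2=2\mM(\vz-\vz^*),\qquad \nabla G(\vz)=2\mM^2(\vz-\vz^*).
\end{equation}

(a) Put $\vu=\gS^T\vx_1$. By the chain rule, the gradient in the update is $2\gS\mM(\vu-\vz^*)$. Hence $\hat\vx=\gS\vu-\gS(\vu-\vz^*)=\vx^*$.

(b) By \eqref{eq:meas} with $\vtheta=\mI_k$ and \eqref{eq:grads},
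\[
\hat\vz-\vz^*=(\mI_k-2\mH\mM-2\gamma\mM^2)(\vz_1-\vz^*).
\]
If the matrix is zero, then $\hat\vz=\vz^*$. Otherwise its kernel is a proper subspace, which contains $\vz_1-\vz^*\sim\gN(\0,2\mI_k)$ with probability zero. Since $\gS$ is injective, $\hat\vx=\vx^*$ exactly when $\hat\vz=\vz^*$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:many}}
\begin{proof}
By \eqref{eq:grads}, the $n$th iterate is $\vz^*+(\mI_k-2\gamma\mM^2)^n(\vz'-\vz^*)$. The symmetric matrix $\mI_k-2\gamma\mM^2$ is the identity on $\ker\mM$, and its eigenvalues on the range of $\mM$ lie in $(-1,1)$. So the iterates converge geometrically to $\mPi\vz^*+(\mI_k-\mPi)\vz'$. Since $\mH$ commutes with $\mM$, the vector $\vz'-\vz_1=-2\mM\mH(\vz_1-\vz^*)$ lies in the range of $\mM$. Thus $(\mI_k-\mPi)\vz'=(\mI_k-\mPi)\vz_1$, which gives the stated limit.

The Gaussian vectors $(\mI_k-\mPi)\vz_1$ and $(\mI_k-\mPi)\vz^*$ have the same law, and each is independent of $\mPi\vz^*$. Hence $(\mPi\vz^*,\hat\vz)$ and $(\mPi\vz^*,\vz^*)$ have the same joint law. Because $\ker\mM=\ker(\gA\gS)$, we have $\vy=\gA\gS\mPi\vz^*$. Therefore $(\vy,\gS\hat\vz)$ and $(\vy,\vx^*)$ have the same joint law, and the conditional laws given $\vy$ agree.
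\end{proof}

\end{document}
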